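# A Necessary and Sufficient Condition for Learning Unbounded Unions of Languages with Refinement Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives exact conditions for learning all finite unions of languages of a class from positive data. Okayama, Yoshinaka, Otaki and Yamamoto obtained a sufficient condition made of six assumptions. We keep two of them: a semantically complete refinement operator, and compactness with respect to containment. The unions are then learnable if and only if none of them is the limit of a strictly increasing sequence of unions. When compactness is weakened to a pointwise condition, exactly one more obstruction appears: infinitely many proper sublanguages of a union, any two of which cover it. The earlier theorem follows as a special case. We also show that neither of the two retained assumptions can simply be deleted.

## 1 Introduction

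We study which classes of languages remain learnable when the target may be a union of any finite number of their members. The learning model is *identification in the limit from positive data* (Gold, 1967):

- The elements of an unknown language are shown to the learner in an arbitrary order.
- The learner makes a guess after each element, and the guesses must stabilize on a correct hypothesis.

For a class $\mathcal C$, let $\mathcal C^*$ be the class of its nonempty finite unions, called *unbounded unions*.

When the number of components is bounded, finite elasticity of $\mathcal C$ guarantees learnability (Wright, 1989; Motoki, Shinohara, and Wright, 1991). Unbounded unions need more. Shinohara and Arimura (2000) assumed finite thickness and the absence of infinite antichains. Akama (2011) characterized finite elasticity of $\mathcal C^*$, which is sufficient for learning but not necessary. Okayama et al. (2014) assumed four properties of a refinement operator and two properties of the class; see also Ouchi et al. (2017). The next example shows what an exact condition has to distinguish.

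**Example 1.** Write $[n,\infty)=\{n,n+1,\dots\}$, and consider three classes of subsets of $\mathbb N$.

1. The first consists of all $\{n\}$ and all $[n,\infty)$. Its unions are not learnable, because $\mathbb N$ is the limit of the increasing sets $\{0,\dots,n\}$.
2. The second consists of all $\{m\}\cup[n,\infty)$; it also appears in Akama (2011). Its unions are the cofinite sets, which admit no infinite strictly increasing sequence. They are still not learnable. The cause is the family of sets $\mathbb N\setminus\{n\}$, any two of which cover $\mathbb N$.
3. The third consists of $[n,\infty)$ and $\{0\}\cup[n,\infty)$ for $n\ge1$. Its unions are learnable, although they are not the unions of any class satisfying the assumptions of Okayama et al.

We call the first obstruction a *limit point* and the second an *infinite fan*. Our main result, Theorem 18, says that there is no other obstruction when $\mathcal C$ has a semantically complete refinement operator and satisfies a pointwise form of compactness. Under the original form of compactness, limit points are the only obstruction. The operator may branch infinitely, no finite initial hypothesis set is needed, and inclusion between languages may be undecidable. We first show that the two obstructions account for every failure of Angluin's tell-tale condition in $\mathcal C^*$. We then use the refinement operator to recognize tell-tales in the limit.

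Section 2 fixes the model and recalls the theorem of Okayama et al. Section 3 proves the characterization, examines its assumptions, and compares it with earlier results. Section 4 concludes.

## 2 Preliminaries

We write $\mathbb N$ for the set of non-negative integers and r.e. for recursively enumerable.

### Gold-style Learning from Positive Data

A *concept class* $(\mathcal C,\mathcal H,L(\cdot))$ is given by an r.e. set $X$ of objects, a nonempty r.e. set $\mathcal H$ of hypotheses, and a mapping $L:\mathcal H\to2^X$ for which $x\in L(h)$ is decidable. Here $\mathcal C=\{L(h)\mid h\in\mathcal H\}$. Since the empty language has no positive presentation, we assume that every $L(h)$ is nonempty. Deleting the hypotheses for the empty language leaves an r.e. set and preserves the assumptions of our results.

For a finite $P\subseteq\mathcal H$, put $L(P)=\bigcup_{p\in P}L(p)$. Let $\mathcal H^*$ be the set of nonempty finite subsets of $\mathcal H$, and let $\mathcal C^*=\{L(P)\mid P\in\mathcal H^*\}$.

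A *positive presentation* of a language $U$ is an infinite sequence whose set of entries is $U$. We call $\mathcal C^*$ *identifiable* if there is an algorithm whose outputs, on the prefixes of any positive presentation of any $U\in\mathcal C^*$, are eventually equal to one $P\in\mathcal H^*$ with $L(P)=U$.

A *tell-tale* of $U\in\mathcal C^*$ is a finite set $F\subseteq U$ such that no $V\in\mathcal C^*$ satisfies $F\subseteq V\subsetneq U$. Tell-tales are always taken with respect to $\mathcal C^*$.

**Theorem 2 (Angluin 1980).** $\mathcal C^*$ is identifiable if and only if some algorithm, given $P\in\mathcal H^*$, enumerates a tell-tale of $L(P)$.

Angluin also showed that, for general concept classes, the mere existence of tell-tales does not yield a computable learner.

### Learning Unions with Refinement Operators

**Definition 3 (Ouchi and Yamamoto 2010).** A *refinement operator* is a mapping $\rho:\mathcal H\to2^{\mathcal H}$ with the following properties.

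[R-1] $\rho(h)$ is r.e., uniformly in $h$.

[R-2] If $g\in\rho(h)$, then $L(g)\subseteq L(h)$.

[R-3] No hypothesis is reachable from itself by one or more applications of $\rho$.

A *refinement sequence* is a sequence $h_1,h_2,\dots$ with $h_{i+1}\in\rho(h_i)$. We write $\rho^*(h)$ for the set of hypotheses reachable from $h$ in zero or more steps, and put $\rho^*(P)=\bigcup_{p\in P}\rho^*(p)$.

**Condition 4.** The six assumptions of Okayama et al. are as follows.

[A-1] $\rho(h)$ is a finite set that can be computed from $h$.

[A-2] If $A\in\mathcal C$ and $A\subseteq L(h)$, then $A=L(g)$ for some $g\in\rho^*(h)$.

[A-3] For some finite $T\subseteq\mathcal H$, every language of $\mathcal C$ has a hypothesis in $\rho^*(T)$.

[A-4] No infinite refinement sequence consists of hypotheses for a single language.

[C-1] Distinct hypotheses represent distinct languages.

[C-2] If $L(p)\subseteq L(Q)$ with $p\in\mathcal H$ and $Q\in\mathcal H^*$, then $L(p)\subseteq L(q)$ for some $q\in Q$.

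[A-2] is *semantic completeness*, and [C-2] is *compactness with respect to containment* (Arimura, Shinohara, and Otsuki, 1994).

**Theorem 5 (Okayama et al. 2014, Theorem 26).** If a concept class and a refinement operator on it satisfy all of Condition 4, then $\mathcal C^*$ is identifiable.

Our proofs do not use Theorem 5.

## 3 Characterizing Learnability of Unbounded Unions of Languages

We first determine when tell-tales exist, then show how to recognize them, and finally construct a learner.

### Limit Points and Fans

In this subsection the concept class is arbitrary.

**Definition 6.** For $U\in\mathcal C^*$, let $Sub(U)=\{V\in\mathcal C^*\mid V\subsetneq U\}$.

- $U$ is a *limit point* if it is the union of an infinite sequence $V_1\subsetneq V_2\subsetneq\cdots$ in $\mathcal C^*$.
- A *fan* of $U$ is a subset of $Sub(U)$ in which any two distinct members have union $U$.

Limit points are a classical obstruction to learning (Gold, 1967; Kanazawa, 1998).

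**Lemma 7.** Suppose that $U\in\mathcal C^*$ is not a limit point. If $U$ is the union of a subfamily of $\mathcal C^*$, then it is the union of finitely many members of that subfamily.

*Proof.* The subfamily is countable. List it, and take the unions of the initial segments of the list. If none of them equals $U$, they contain a strictly increasing subsequence with union $U$. □

Sato and Umayahara (1992) described the failure of tell-tales in general classes by what they call infinite cross sequences. Closure under unions permits the more specific description below, together with a min–max equality. The proof adapts the splitting argument for partial orders without infinitely many pairwise incompatible elements, which goes back to Erdős and Tarski (1943).

**Proposition 8.** A language $U\in\mathcal C^*$ has a tell-tale if and only if it is not a limit point and has no infinite fan. In that case, the smallest size of a tell-tale of $U$ equals the largest size of a fan of $U$.

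*Proof.* Let $F$ be a tell-tale of $U$. If $U$ were the union of $V_1\subsetneq V_2\subsetneq\cdots$, then $F\subseteq V_n\subsetneq U$ for large $n$. So $U$ is not a limit point. As $V$ ranges over a fan, the sets $U\setminus V$ are pairwise disjoint, and each meets $F$. So every fan has at most $|F|$ members.

Conversely, suppose that $U$ is not a limit point and has no infinite fan. Call $M\in Sub(U)$ *settled* if $V\cup W\ne U$ for all $V,W\in Sub(U)$ that include $M$.

We claim that every $V_0\in Sub(U)$ is included in a settled member. Suppose not. Given $V_i\in Sub(U)$ with $V_i\supseteq V_0$, the set $V_i$ is not settled. Hence there are $V_{i+1},W_{i+1}\in Sub(U)$ that both include $V_i$ and have union $U$. For $1\le i<j$ we have $W_j\supseteq V_{j-1}\supseteq V_i$, and therefore

$$W_i\cup W_j\supseteq W_i\cup V_i=U.$$

The $W_i$ are proper subsets of $U$, so they are distinct and form an infinite fan. This contradiction proves the claim.

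Start with the empty fan, and add settled members for as long as the result is a fan. The process stops at a finite fan $\{M_1,\dots,M_k\}$. Put

$$\mathcal I_i=\{V\in Sub(U)\mid V\cup M_i\ne U\}\qquad(1\le i\le k).$$

Every $V\in Sub(U)$ belongs to some $\mathcal I_i$. Otherwise a settled $M\supseteq V$ would satisfy $M\cup M_i=U$ for all $i$, and it could have been added to the fan.

Each $\mathcal I_i$ is closed under binary unions. Indeed, if $V,W\in\mathcal I_i$, then $V\cup M_i$ and $W\cup M_i$ are members of $Sub(U)$ that include $M_i$. As $M_i$ is settled, $V\cup W\cup M_i\ne U$.

By Lemma 7, the union of $\mathcal I_i$ is therefore not $U$. Choose $y_i\in U\setminus\bigcup\mathcal I_i$. Every member of $Sub(U)$ misses some $y_i$, so $\{y_1,\dots,y_k\}$ is a tell-tale. We have a tell-tale of size at most $k$ and a fan of size $k$. The first paragraph now gives the equality. □

### Recognizing Tell-Tales with a Refinement Operator

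**Definition 9.** A language $A\in\mathcal C$ is *prime* if, whenever $A\subseteq L(Q)$ with $Q\in\mathcal H^*$, we have $A\subseteq L(q)$ for some $q\in Q$. We consider two weakenings of compactness.

[P] Every language of $\mathcal C$ is a union, finite or infinite, of prime languages.

[D] If $y\in L(q)\subseteq L(P)$ with $q\in\mathcal H$ and $P\in\mathcal H^*$, then there are $g\in\mathcal H$ and $p\in P$ with $y\in L(g)\subseteq L(q)\cap L(p)$.

[C-2] says that every language of $\mathcal C$ is prime, so it implies [P]. In turn [P] implies [D]: take for $L(g)$ a prime with $y\in L(g)\subseteq L(q)$.

Our main setting is [E-1] below. The same proof covers three settings that need no refinement operator.

**Condition 10.** The concept class satisfies at least one of the following.

[E-1] It satisfies [D] and admits a refinement operator satisfying [A-2].

[E-2] Whenever $y\in L(p)\cap L(q)$, there is $g\in\mathcal H$ with $y\in L(g)\subseteq L(p)\cap L(q)$.

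[E-3] For each object $y$ there is a finite $N_y\subseteq\mathcal H$ such that $y\in L(g)$ for all $g\in N_y$, and every language of $\mathcal C$ containing $y$ includes $L(g)$ for some $g\in N_y$. The set $N_y$ need not be computable from $y$.

[E-4] The relation $L(q)\subseteq L(P)$ is decidable for $q\in\mathcal H$ and $P\in\mathcal H^*$.

Under [E-2], [E-3] and [E-4], the passage from tell-tales to a computable learner follows familiar lines; for [E-3], compare the work of Sato (1995) on M-finite thickness.

Okayama et al. use [C-1] to decide inclusion. Without it this is impossible, even under [A-2] and [C-2]. For instance, let $L(q_e)=\{u_e\}$ and $L(p_e)=\{u_e\}\cup\{v_{e,t}\mid\text{machine }e\text{ halts within }t\text{ steps}\}$, with $\rho(p_e)=\{q_e\}$ and $\rho(q_e)=\emptyset$. We work with the following sets instead.

**Definition 11.** For $P\in\mathcal H^*$ and $y\in L(P)$, the *core* of $y$ in $P$ is

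$$K_P(y)=\bigcap\{L(q)\mid q\in\mathcal H,\ y\in L(q)\subseteq L(P)\}.$$

**Lemma 12.** A nonempty finite $F\subseteq L(P)$ is a tell-tale of $L(P)$ if and only if $L(P)\subseteq\bigcup_{y\in F}K_P(y)$.

*Proof.* Suppose that $x\in L(P)$ lies in none of these cores. For each $y\in F$, choose $q_y$ with $y\in L(q_y)\subseteq L(P)$ and $x\notin L(q_y)$. Then $F\subseteq\bigcup_{y\in F}L(q_y)\subsetneq L(P)$, so $F$ is not a tell-tale.

Conversely, let $F\subseteq L(Q)\subseteq L(P)$ with $Q\in\mathcal H^*$. Each $y\in F$ lies in some $L(q)$ with $q\in Q$, and then $K_P(y)\subseteq L(q)$. If the cores cover $L(P)$, we get $L(Q)=L(P)$. □

Fix an effective list $(P_1,F_1),(P_2,F_2),\dots$, with repetitions allowed, of all pairs such that $P_j\in\mathcal H^*$ and $F_j$ is a nonempty finite subset of $L(P_j)$.

**Lemma 13.** Under Condition 10 there is a computable function $\tau(j,n)\in\{0,1\}$ such that $\lim_n\tau(j,n)$ exists for every $j$, and equals $1$ exactly when $F_j$ is a tell-tale of $L(P_j)$.

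*Proof.* By the limit lemma (Shoenfield, 1959), a set has such an approximation if it is decidable with an oracle for the halting problem. We first show that, with this oracle, we can compute from $P$ and $y\in L(P)$ an ordinary program enumerating a set $G_y\subseteq\mathcal H$ such that

$$K_P(y)=\bigcap_{g\in G_y}L(g).\tag{1}$$

Call $q$ *relevant* if $y\in L(q)\subseteq L(P)$.

**[E-1]** Take $G_y=\{g\in\rho^*(P)\mid y\in L(g)\}$. This set is r.e. by [R-1], and its members are relevant by [R-2]. If $q$ is relevant, [D] gives $A\in\mathcal C$ and $p\in P$ with $y\in A\subseteq L(q)\cap L(p)$. By [A-2], $A=L(g)$ for some $g\in G_y$. This proves (1).

**[E-2]** Take $G_y=\{g\in\mathcal H\mid y\in L(g)\}$, which contains every relevant hypothesis. Given $g\in G_y$, apply [E-2] to $g$ and to some $p\in P$ with $y\in L(p)$. This yields a relevant $q$ with $L(q)\subseteq L(g)$, and (1) follows.

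**[E-3]** A finite set $N$ of hypotheses whose languages contain $y$ fails to serve as $N_y$ exactly when there is $q$ with $y\in L(q)$ and $L(g)\not\subseteq L(q)$ for all $g\in N$. This property is r.e., so a search with the oracle finds a suitable $N_y$. Using the oracle again, let $G_y$ consist of the relevant members of $N_y$. For every relevant $q$ there is $g\in N_y$ with $L(g)\subseteq L(q)$, and this $g$ is relevant. This proves (1).

**[E-4]** Let $G_y$ be the set of all relevant hypotheses.

By Lemma 12 and (1), a nonempty finite $F\subseteq L(P)$ fails to be a tell-tale exactly when there are $x\in L(P)$ and a tuple $(g_y)_{y\in F}$ with $g_y\in G_y$ and $x\notin L(g_y)$ for all $y\in F$. Given the programs for the sets $G_y$, this property is r.e. One more oracle query decides it. □

### Proving the Characterization

```
Procedure Learn-Unions
Input:  a positive presentation e_1, e_2, ...
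Output: a sequence of hypotheses in H*

S := ∅
for n = 1 to ∞ do
    S := S ∪ {e_n}
    J := { j ≤ n | F_j ⊆ S ⊆ L(P_j) and τ(j, n) = 1 }
    if J ≠ ∅ then output P_(min J) else output P_1
end for
```

Figure 1: Learning with the approximation $\tau$ of Lemma 13. The procedure uses no oracle.

**Lemma 14.** If Condition 10 holds and every member of $\mathcal C^*$ has a tell-tale, then the procedure in Figure 1 identifies $\mathcal C^*$.

*Proof.* Let $U$ be the target. For each fixed $j$, the truth value of $j\in J$ is eventually constant. It is eventually true exactly when $F_j\subseteq U\subseteq L(P_j)$ and $F_j$ is a tell-tale of $L(P_j)$. Every such $j$ satisfies $L(P_j)=U$. At least one exists, because a tell-tale of $U$ can be enlarged to a nonempty one. The procedure converges to $P_j$ for the least such $j$. □

Under [P], learnability can also be read from the individual languages. For $A\in\mathcal C$, define its set of *generic objects* by

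$$gen(A)=A\setminus\bigcup\{B\in\mathcal C\mid B\subsetneq A\}.$$

**Condition 15.**

[G-1] Every language of $\mathcal C$ is a finite union of primes.

[G-2] For every prime $A$ and every finite, possibly empty, $Q\subseteq\mathcal H$, the inclusion $gen(A)\subseteq L(Q)$ implies $A\subseteq L(Q)$.

**Lemma 16.** Under [P], the following are equivalent.

1. Every member of $\mathcal C^*$ has a tell-tale.
2. $\mathcal C^*$ has no limit point.
3. [G-1] and [G-2] hold.

*Proof.* (1 ⇒ 2) This is part of Proposition 8.

(2 ⇒ 3) [G-1] follows from [P] and Lemma 7. Let $A$ be prime with $gen(A)\subseteq L(Q)$. The language $A\cup L(Q)\in\mathcal C^*$ is the union of the $L(q)$ with $q\in Q$ and the $B\in\mathcal C$ with $B\subsetneq A$. By Lemma 7, finitely many of these suffice. Since $A$ is prime, one of them includes $A$, and that one must be some $L(q)$.

(3 ⇒ 1) By [G-1], any $U\in\mathcal C^*$ can be written as $A_1\cup\dots\cup A_k$ with pairwise incomparable primes $A_i$. No $A_i$ is covered by the others, so [G-2] provides

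$$y_i\in gen(A_i)\setminus\bigcup_{j\ne i}A_j.$$

Let $V\in\mathcal C^*$ satisfy $\{y_1,\dots,y_k\}\subseteq V\subseteq U$. For each $i$ there is a prime $B$ with $y_i\in B\subseteq V$. It is included in some $A_j$, and the choice of $y_i$ forces $j=i$. As $y_i$ is generic for $A_i$, we have $B=A_i$. Thus $V$ includes every $A_i$, and $V=U$. □

**Lemma 17.** If a refinement operator $\rho$ satisfies [A-2] and [A-4], and every $\rho(h)$ is finite, then [G-2] holds.

*Proof.* Let $A=L(h)$ be prime. Consider the tree of finite refinement sequences that start at $h$ and consist of hypotheses for $A$. It is finitely branching and, by [A-4], has no infinite branch. By König's lemma it is finite. Let $R$ be the finite set of all $g$ such that $L(g)\ne A$ and $g\in\rho(h')$ for some $h'$ occurring in the tree. Then $L(g)\subsetneq A$ for all $g\in R$.

Let $B\in\mathcal C$ with $B\subsetneq A$. By [A-2], a refinement sequence leads from $h$ to a hypothesis for $B$. Its first member that does not represent $A$ lies in $R$, and the language of that member includes $B$. Hence $A=gen(A)\cup L(R)$.

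If $gen(A)\subseteq L(Q)$, then $A\subseteq L(Q\cup R)$. Since $A$ is prime and is not included in $L(g)$ for any $g\in R$, we obtain $A\subseteq L(Q)$. □

**Theorem 18 (Main Result).** Let $(\mathcal C,\mathcal H,L(\cdot))$ be a concept class.

**(a)** Suppose that it satisfies [D] and admits a refinement operator satisfying [A-2], or more generally that it satisfies Condition 10. Then $\mathcal C^*$ is identifiable if and only if no member of $\mathcal C^*$ is a limit point or has an infinite fan.

**(b)** Suppose that it satisfies [C-2], or only [P], and admits a refinement operator $\rho$ satisfying [A-2]. Then

$$\mathcal C^*\text{ is identifiable}\iff\mathcal C^*\text{ has no limit point}\iff\text{[G-1] and [G-2] hold}.$$

**(c)** If, in (b), every $\rho(h)$ is finite and $\rho$ satisfies [A-4], then $\mathcal C^*$ is identifiable if and only if every language of $\mathcal C$ is a finite union of primes.

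*Proof.* Since [P] implies [D], Condition 10 holds in all three parts. By Theorem 2 and Lemma 14, $\mathcal C^*$ is identifiable exactly when each of its members has a tell-tale. Now (a) follows from Proposition 8, and (b) from Lemma 16. Part (c) follows from (b) and Lemma 17. □

Theorem 5 is the case of (c) in which every language is itself prime. In particular, [A-3] and [C-1] can be deleted from that theorem, the finite sets $\rho(h)$ need only be enumerable, and [C-2] can be replaced by [G-1].

**Example 19 (Example 1 continued).** The second and third classes satisfy [E-2], and hence [D]. Inclusion between their languages is decidable, so $\rho(h)=\{g\mid L(g)\subsetneq L(h)\}$ is a refinement operator satisfying [A-2]. The second class therefore shows that fans cannot be omitted from (a).

In the third class, write $A_n=[n,\infty)$ and $B_n=\{0\}\cup[n,\infty)$. The class is closed under unions, and these languages have the tell-tales $\{n\}$ and $\{0,n\}$. So it is identifiable. Any class with the same unions must contain some $B_n$. Since $B_n=A_n\cup B_{n+1}$, such a class violates [C-2]. Thus Theorem 5 does not apply for any choice of generating languages.

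### The Role of the Remaining Assumptions

Of the six assumptions in Condition 4, the characterization needs only [A-2] and a weakening of [C-2]. If either is deleted, it fails even in the presence of the other five. The construction adapts the diagonal method by which Angluin (1980) separated the existence of tell-tales from their enumerability.

**Theorem 20.** There are concept classes $\mathcal C_1$ and $\mathcal C_2$ with refinement operators such that:

- both satisfy [A-1], [A-3], [A-4] and [C-1];
- $\mathcal C_1$ satisfies [C-2], and the operator on $\mathcal C_2$ satisfies [A-2];
- neither $\mathcal C_1^*$ nor $\mathcal C_2^*$ has a limit point or an infinite fan, and neither is identifiable.

*Proof.* Let $W_0,W_1,\dots$ be a standard numbering of the r.e. sets, with uniformly computable nondecreasing approximations $W_{e,s}\subseteq\{0,\dots,s\}$. Call $s$ an *$e$-stage* if $s=0$ or $W_{e,s}\ne W_{e,s-1}$. Take distinct objects $a_{e,n}$, $b_{e,s,t}$, $c_e$, $d_e$ and $z_i$, with all indices in $\mathbb N$. Let $Y$ consist of all objects except the $z_i$. Define

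$$
\begin{aligned}
A_e&=\{a_{e,n}\mid n\in\mathbb N\},\\
B_{e,s}&=\{a_{e,n}\mid n\le s\}\cup\{b_{e,s,t}\mid t>s,\ t\text{ is an }e\text{-stage}\}\quad\text{for each }e\text{-stage }s,\\
D_e&=\{c_e,d_e\},\\
Z_i&=Y\cup\{z_j\mid j\ge i\}.
\end{aligned}
$$

Let $\mathcal C_1$ consist of these languages. Obtain $\mathcal C_2$ by replacing each $B_{e,s}$ with $B'_{e,s}=B_{e,s}\cup\{c_e\}$. The names of the languages serve as hypotheses. Membership is decidable, and [C-1] holds.

In either class, call the languages other than the $Z_i$ *leaves*, and list them effectively as $\ell_0,\ell_1,\dots$. Put

$$\rho(Z_i)=\{Z_{i+1},\ell_0,\dots,\ell_i\},\qquad\rho(\ell_i)=\emptyset.$$

This refinement operator satisfies [A-1], [A-4], and [A-3] with $T=\{Z_0\}$.

**$\mathcal C_1$ satisfies [C-2].** A finite cover of $A_e$ must use $A_e$ or some $Z_i$, since every other language meets $A_e$ in a finite set. Each remaining language has an object that occurs only in languages including it. This object is $z_i$ for $Z_i$ and $d_e$ for $D_e$. For $B_{e,s}$ it is $b_{e,s,t}$ if there is a later $e$-stage $t$, and $a_{e,s}$ if $s$ is the last $e$-stage. Hence all languages are prime.

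**The operator on $\mathcal C_2$ satisfies [A-2].** No other leaf includes $A_e$ or $D_e$. Another leaf including $B'_{e,s}$ would contain $c_e$ and $a_{e,s}$, so it would be $B'_{e,t}$ with $t>s$. But that leaf omits $b_{e,s,t}$. Thus leaves have no proper sublanguages in $\mathcal C_2$. Every proper sublanguage of $Z_i$ in the class is a leaf or some $Z_j$ with $j>i$, and is reachable from $Z_i$.

**Tell-tales exist in both classes.** A union that uses some $Z_i$ equals $Z_i$ for the least such $i$, and has the tell-tale $\{z_i\}$. Now let $U$ be a union of finitely many leaves. Only finitely many indices $e$ occur in its objects. If $s$ is not the last $e$-stage, the leaf with indices $e,s$ has an object that lies in no other leaf, so it is included in $U$ only if it is one of the given leaves. Hence $U$ includes only finitely many languages of the class, and $Sub(U)$ is finite. Choosing one object from $U\setminus V$ for each $V\in Sub(U)$ gives a tell-tale. By Proposition 8, there is no limit point and no infinite fan.

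**Neither class of unions is identifiable.** Otherwise, by Theorem 2, a tell-tale $F^{(e)}$ of $A_e\cup D_e$ could be enumerated uniformly in $e$. By the recursion theorem there is $e$ with $W_e=\{n\mid a_{e,n}\in F^{(e)}\}$. This set is finite, so there is a last $e$-stage $s$, and $W_e\subseteq\{0,\dots,s\}$. The language

$$V=B_{e,s}\cup D_e=B'_{e,s}\cup D_e=\{a_{e,0},\dots,a_{e,s},c_e,d_e\}$$

belongs to both classes of unions and satisfies $F^{(e)}\subseteq V\subsetneq A_e\cup D_e$. This is a contradiction. □

### Comparison with Other Learnability Results

A class has *finite thickness* if each object lies in only finitely many of its languages. Such a class satisfies [E-3]. For these classes too, limit points are the only obstruction. This statement is close to the equivalences that Sato (1995) obtained under M-finite thickness, and we include a proof for comparison.

**Proposition 21.** Under [E-3], $\mathcal C^*$ is identifiable if and only if it has no limit point.

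*Proof.* By Proposition 8 and Theorem 18(a), it suffices to show that any $U\in\mathcal C^*$ without a tell-tale is a limit point. List $U$ as $y_1,y_2,\dots$. Consider the finitely branching tree of tuples $(g_1,\dots,g_n)$ with $g_i\in N_{y_i}$ and $L(g_1)\cup\dots\cup L(g_n)\subsetneq U$.

For each $n$, some $V\in Sub(U)$ contains $y_1,\dots,y_n$. By [E-3] we can choose each $g_i$ with $L(g_i)\subseteq V$, so the tree has a node of depth $n$. König's lemma gives an infinite branch. The languages on it have union $U$, but no finitely many of them do. By Lemma 7, $U$ is a limit point. □

This contains the learnability theorem of Shinohara and Arimura (2000). Given $V_1\subsetneq V_2\subsetneq\cdots$ in $\mathcal C^*$, choose a component $A_j\in\mathcal C$ of $V_{j+1}$ that is not included in $V_j$. Then $A_j\not\subseteq A_i$ for $i<j$. By Ramsey's theorem, infinitely many of the $A_j$ form an antichain or a strictly increasing sequence. Their assumptions exclude both.

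Another sufficient condition for learning is that every $U\in\mathcal C^*$ has a *characteristic set*, that is, a finite $F\subseteq U$ such that every $V\in\mathcal C^*$ including $F$ includes $U$. Finite elasticity of $\mathcal C^*$, the property characterized by Akama (2011), implies this condition. The next example classifies a family of classes of tree pattern languages. Its learnable members with constants have no characteristic sets and lie outside Theorem 5.

**Example 22.** Fix a computable signature with infinitely many constants and at least one binary function symbol. A *tree pattern* $t$ is a term in which variables may repeat, and $L(t)$ is its set of ground instances. For a nonempty decidable $I\subseteq\mathbb N$, let $\mathcal H_I$ consist of the patterns whose number of distinct constants lies in $I$, and let $\mathcal C_I$ be their class of languages. We show that

$$\mathcal C_I^*\text{ is identifiable}\iff|I|=1.$$

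Given $t$ and a finite set $Q$ of patterns, form $t^\circ$ by replacing the variables of $t$ with distinct constants that occur neither in $t$ nor in $Q$. If $t^\circ$ is an instance of a pattern $q$ that avoids these new constants, then undoing the replacement shows that $t$ is an instance of $q$. Hence [C-2] holds, and $L(t)\subseteq L(q)$ exactly when $t$ is an instance of $q$. This is decidable, so $\rho(t)=\{s\in\mathcal H_I\mid L(s)\subsetneq L(t)\}$ is a refinement operator satisfying [A-2]. By Theorem 18(b), it remains to test [G-2].

Let $I=\{m\}$ and $t\in\mathcal H_I$. Suppose that $t^\circ\in L(s)\subseteq L(t)$ with $s\in\mathcal H_I$. As an instance of $t$, the pattern $s$ contains the $m$ constants of $t$, and so it contains no others. It therefore avoids the new constants, and $L(s)=L(t)$. Thus $t^\circ\in gen(L(t))$. If $gen(L(t))\subseteq L(Q)$, then $t^\circ\in L(Q)$, and so $L(t)\subseteq L(Q)$. This is [G-2].

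Now let $m,m+r\in I$ with $r\ge1$. Take $t$ with $m$ distinct constants and $r$ distinct variables, and let $w\in L(t)$. Call a constant of $w$ *extra* if it does not occur in $t$.

- If $w$ has at least $r$ extra constants, keep $r$ of them and replace each of the other extra constants by its own variable. The resulting pattern $s$ has $m+r$ constants.
- Otherwise, replace each extra constant by its own variable. The resulting pattern $s$ has $m$ constants and fewer than $r$ variables.

In both cases $s\in\mathcal H_I$ is an instance of $t$ but not a renaming of it, so $w\in L(s)\subsetneq L(t)$. Hence $gen(L(t))=\emptyset$, and [G-2] fails with $Q=\emptyset$.

Finally, consider $I=\{m\}$ with $m\ge1$. No operator satisfies [A-3], because finitely many patterns mention only finitely many constants. The ground patterns give an infinite antichain. To see that characteristic sets do not exist, let $t\in\mathcal H_I$ contain a variable and let $w\in L(t)$. If $w$ has no extra constant, put $s_w=w$. Otherwise, form $s_w$ by keeping $m$ constants of $w$, one of them extra, and replacing the rest by variables. In either case $s_w\in\mathcal H_I$, $w\in L(s_w)$ and $L(t)\not\subseteq L(s_w)$. By [C-2], every finite subset of $L(t)$ is thus contained in a union that does not include $L(t)$.

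## 4 Concluding Remarks

For a compact class with a semantically complete refinement operator, we have shown that the unbounded unions are identifiable from positive data exactly when they have no limit point. With the pointwise condition [D] in place of compactness, infinite fans are the only further obstruction. The theorem of Okayama et al. (2014) is a special case, in which compactness excludes infinite fans and, together with a finitely branching operator, also excludes limit points.

The two obstructions determine the existence of tell-tales for every concept class. Theorem 20 shows that they do not determine computable learnability without an additional assumption such as Condition 10.

Our learner comes with no bound on its running time. It remains to find which of the classes in Theorem 18 can be learned with polynomial update time.

## References

Akama, Y. 2011. A new order theory of set systems and better quasi-orderings. arXiv:1112.2801.

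Angluin, D. 1980. Inductive inference of formal languages from positive data. *Information and Control* 45(2):117–135.

Arimura, H.; Shinohara, T.; and Otsuki, S. 1994. Finding minimal generalizations for unions of pattern languages and its application to inductive inference from positive data. In *Proceedings of STACS '94*, 649–660. Springer.

Erdős, P., and Tarski, A. 1943. On families of mutually exclusive sets. *Annals of Mathematics* 44(2):315–329.

Gold, E. M. 1967. Language identification in the limit. *Information and Control* 10(5):447–474.

Kanazawa, M. 1998. *Learnable Classes of Categorial Grammars*. CSLI Publications.

Motoki, T.; Shinohara, T.; and Wright, K. 1991. The correct definition of finite elasticity: corrigendum to identification of unions. In *Proceedings of COLT '91*, 375. Morgan Kaufmann.

Okayama, T.; Yoshinaka, R.; Otaki, K.; and Yamamoto, A. 2014. A sufficient condition for learning unbounded unions of languages with refinement operators. In *International Symposium on Artificial Intelligence and Mathematics*.

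Ouchi, S.; Okayama, T.; Otaki, K.; Yoshinaka, R.; and Yamamoto, A. 2017. Learning concepts and their unions from positive data with refinement operators. *Annals of Mathematics and Artificial Intelligence* 79:181–203.

Ouchi, S., and Yamamoto, A. 2010. Learning from positive data based on the MINL strategy with refinement operators. In *New Frontiers in Artificial Intelligence*, LNCS 6284, 345–357. Springer.

Sato, M. 1995. Inductive inference of formal languages. *Bulletin of Informatics and Cybernetics* 27(1):85–106.

Sato, M., and Umayahara, K. 1992. Inductive inferability for formal languages from positive data. *IEICE Transactions on Information and Systems* E75-D(4):415–419.

Shinohara, T., and Arimura, H. 2000. Inductive inference of unbounded unions of pattern languages from positive data. *Theoretical Computer Science* 241:191–209.

Shoenfield, J. R. 1959. On degrees of unsolvability. *Annals of Mathematics* 69(3):644–653.

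Wright, K. 1989. Identification of unions of languages drawn from an identifiable class. In *Proceedings of COLT '89*, 328–333. Morgan Kaufmann.
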